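# Inexact Restoration approach for nonsmooth minimization without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized, derivative-free method of Inexact Restoration type is introduced for minimizing a function on $\mathbb R^n$ through approximations whose errors are unknown. Suppose that the function is locally Lipschitz and bounded below, and that the approximations converge uniformly, however slowly. Then, almost surely, every limit point is Clarke stationary. If the function is also $L$-Lipschitz, then for every $\delta\le1$ and $\varepsilon\le L$ the same run reaches $(\delta,\varepsilon)$-Goldstein stationarity with high probability. The cost is polynomial in the problem data and nearly linear in the cost of the first level from which the errors stay below $\delta\varepsilon\max\{\varepsilon/(L\sqrt n),1/n\}$, up to constant and logarithmic factors. In every dimension, this threshold is optimal up to such factors among polynomial-cost methods that are told neither the errors nor $\delta$. When an error bound is available for choosing $\delta$, errors of order $\delta\varepsilon/\sqrt n$ are admissible.

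**Key words:** Inexact Restoration, inexact evaluations, nonsmooth optimization, global convergence, complexity, lower bounds.

## 1 Introduction

Consider the problem
$$\text{Minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is accessible only through approximations $f_1,f_2,\dots$ The index $J$ is an accuracy level, such as a sample size or the number of iterations granted to an inner solver. One evaluation of $f_J$ is charged $J$ units, and only evaluations are charged. Other cost laws reduce to this one by letting $f_J$ be the best approximation that $J$ units can buy.

No error bound is available at any level. For the analysis only, we define
$$\eta_M=\sup_{J\ge M}\ \sup_{x,y}\ \big|[f_J(x)-f_J(y)]-[f(x)-f(y)]\big|\in[0,\infty]. \tag{2}$$
Uniform convergence of $f_J$ to $f$ implies $\eta_M\to0$. If there is a maximal level $N$, we put $f_J=f=f_N$ for $J\ge N$. Then $\eta_N=0$, whatever the lower levels are.

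Krejić and Martínez [17] proposed to choose the levels by Inexact Restoration (IR), alternating a phase that improves the accuracy with a phase that decreases the function, possibly at a cheaper level. Their main result, Theorem 2.1, concerns finite $N$. It assumes that $f_N$ is Lipschitz, the other levels are continuous, and the iterates are bounded. It also assumes that each restoration changes the iterate and its estimated value by at most a fixed multiple of a chosen measure of inaccuracy. The conclusion is that level $N$ is eventually used and the search directions tend to zero. Stationarity follows when $f_N$ is smooth and the directions are gradient-related.

Birgin, Krejić, and Martínez extended the method and proved complexity bounds [5, 6]. Their derivative-free version [7] works in metric spaces, with criticality defined through a regularized model of the function. These analyses retain a restoration condition, which restricts the rate at which the errors decay even if its constant is unknown. IR has also been studied for nonsmooth convex problems [16] and for smooth problems with random models [18]. Outside IR, it is usually assumed that a prescribed accuracy can be requested [2, 23], or that parameters can be tuned to the noise level [4]. Adaptation to unknown errors is considered in [11] for global search over partitions of the domain.

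For nonsmooth nonconvex functions, the usual finite-time criterion is that of [13, 24]. Let $\partial f$ be the Clarke subdifferential [8], let $\mathbb B(x,\delta)$ be the closed Euclidean ball, and put
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y),\qquad \chi_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)).$$
The point $x$ is *$(\delta,\varepsilon)$-stationary* if $\chi_\delta(x)\le\varepsilon$. If $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, Kornowski and Shamir [15], building on [9], find such a point with $O(nL^2\Delta/(\delta\varepsilon^3))$ exact function values. Deterministic methods need exponentially many evaluations in the worst case [10]. A parameter-free anytime method that uses a first-order oracle is given in [25].

The present paper introduces a new, recursive IR algorithm whose only input is $x_0$. For finite $N$, it gives Clarke stationarity almost surely with no smoothness, no restoration condition, and no continuity of the lower levels. Boundedness of the iterates is replaced by a lower bound on their values. The same holds for infinitely many levels if $\eta_M\to0$ at any rate.

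For $L$-Lipschitz functions that are bounded below, the quantitative results are governed by
$$\eta^*(\delta,\varepsilon)=\delta\varepsilon\,\max\Big\{\frac{\varepsilon}{L\sqrt n},\ \frac1n\Big\},\qquad \delta\le1,\ \varepsilon\le L. \tag{3}$$

- If $\eta_M\le c\,\delta\varepsilon^2/(L\sqrt n)$, the current iterate is $(\delta,\varepsilon)$-stationary with high probability after a cost of order $Mn(L/\varepsilon)^2(1+\Delta/(\delta\varepsilon))+n/\delta$, up to logarithmic factors. The leading term is the count of [15] charged at level $M$, although $M$ is unknown.
- If $\eta_M\le c\,\delta\varepsilon/(n\log^2(2L/\varepsilon))$, the same conclusion holds with a larger polynomial.
- No polynomial-cost method that is told neither the errors nor $\delta$ can improve on (3) by more than a logarithmic factor.

Formula (3) has the form of the threshold found by Risteski and Li [20] for approximately convex minimization, where the $1/n$ branch is attained by simulated annealing [3]. Those results concern optimality gaps of convex functions. For Goldstein stationarity with a known error bound, the larger error $\delta\varepsilon/\sqrt n$ is admissible, so (3) reflects the absence of such a bound.

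Several ingredients are borrowed. The recursion has the shape of a multigrid W-cycle, as in multilevel optimization [14]. The first local search combines the online learning argument of [9, 15], the gradient formula of [12], and the step sizes of [22]. The second minimizes a Gaussian free energy, an object familiar from variational inference [19]. The lower bound hides a direction by concentration of measure, as in [20, 21]. The new elements are the rule that selects a single iterate across unreliable levels, the use of entropy to cancel evaluation errors without convexity, and the example that separates known from unknown errors.

Section 2 contains the algorithm and the main theorem. The lower bound and the comparison with known errors are proved in Section 3, and Section 4 concludes.

## 2 Inexact Restoration algorithm

The merit function of [17] weighs a function value against a measure of inaccuracy. Since no relation between these quantities is assumed here, we only compare values computed at the same level. Norms are Euclidean for vectors and Frobenius for matrices. Ties are broken in a fixed order, and all random draws are independent.

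**Algorithm 2.1** Given $x_0\in\mathbb R^n$, set $\bar x_0=x_0$ and $k\leftarrow1$.

**Step 1.** (Restoration phase) Set $N_k=2^k$. Let $y_k$ minimize $f_{N_k}$ over $\{x_0,\bar x_{k-1}\}$.

**Step 2.** (Optimization phase) Compute $(x_k,\bar x_k)=\mathrm{Cycle}(k,y_k)$.

**Step 3.** Set $k\leftarrow k+1$ and go to Step 1.

The procedure $\mathrm{Cycle}(\ell,x)$ uses $F=f_{2^\ell}$ and is defined recursively.

**C1.** Compute $a_1=\mathrm{Poll}(\ell,x)$. If $\ell=0$, return $(x,a_1)$.

**C2.** (Cheaper optimization) Compute $(c_1,a_2)=\mathrm{Cycle}(\ell-1,a_1)$ and then $(c_2,a_3)=\mathrm{Cycle}(\ell-1,a_2)$.

**C3.** (Restoration) Choose $j\in\{1,2\}$ that minimizes $F(a_j)-F(a_{j+1})$. Set $c=c_j$ if $F(c_j)\le F(x)$, and $c=x$ otherwise.

**C4.** Compute $a_4=\mathrm{Poll}(\ell,c)$. Let $\bar c$ minimize $F$ over $\{a_3,a_4\}$. Return $(c,\bar c)$.

At iteration $k$, the procedure $\mathrm{Poll}(\ell,x)$ considers all
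$$i\in\{1,\dots,k\},\qquad r\in\{2^{-1},2^{-2},\dots,2^{-k}\},\qquad \omega\in\{2^{-k},2^{-k+1},\dots,2^k\}.$$
For each choice it makes $2k+2$ runs of Algorithm 2.2 with $J=\lfloor2^\ell/4^i\rfloor$, and $2k+2$ runs of Algorithm 2.3 with $J=\lfloor2^\ell/(10(n2^i)^{12})\rfloor$. Runs with $J=0$ are omitted. It returns the point of least $f_{2^\ell}$ among $x$ and the outputs of these runs.

**Algorithm 2.2** Given $x,J,i,r$, set $K=n4^i$, $\rho=r2^{-i}$, and $d_1=0$.

**Step 1.** For $t=1,\dots,K$, draw $s_t$ uniformly in $[0,1]$ and $u_t$ uniformly on the unit sphere. Compute
$$w_t=x+s_td_t,\qquad g_t=\frac n{2\rho}\big[f_J(w_t+\rho u_t)-f_J(w_t-\rho u_t)\big]u_t,\qquad G_t=\sum_{m\le t}\|g_m\|^2.$$
Let $d_{t+1}$ be the projection of $d_t-rg_t/\sqrt{G_t}$ on $\mathbb B(0,r)$, with $d_{t+1}=d_t$ if $G_t=0$.

**Step 2.** Return the point of least $f_J$ among $x+d_1,\dots,x+d_K$.

The second search adjusts the mean and the shape of a Gaussian vector $y=x+d+B\xi$, where $\xi\sim\mathcal N(0,I)$ and $B$ is symmetric positive definite. The gradient of its log-density with respect to $Z=(d,B)$ is
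$$S(Z,\xi)=\Big(B^{-1}\xi,\ \tfrac12\big(B^{-1}\xi\xi^T+\xi\xi^TB^{-1}\big)-B^{-1}\Big),$$
and $\mathbb E\,S(Z,\xi)=0$.

**Algorithm 2.3** Given $x,J,i,r,\omega$, set
$$Q=n2^i,\quad \theta=4\sqrt i,\quad R=\frac r{3\theta},\quad \beta=\frac{R}{2^i\sqrt n},\quad T=\frac{\omega R}{64ni},\quad \alpha=\frac R{\omega Q^4}.$$
Let $\mathcal K=\{(d,B):B=B^T\succeq\beta I\}$ and start at $Z=Z_0=(0,\beta I)$.

**Step 1.** Let $\widehat G$ be the average of $Q^8$ samples of
$$[f_J(x+d+B\xi)-f_J(x)]\,S(Z,\xi)-(0,TB^{-1}). \tag{4}$$

**Step 2.** Replace $Z$ by the projection of $Z-\alpha\widehat G$ on $\mathcal K$. If fewer than $8Q^4$ steps have been taken and their total length is less than $R$, go to Step 1.

**Step 3.** Draw $Q^8$ samples of $x+d+B\xi$ and return the one of least $f_J$.

The reasons for this design are as follows. Every depth of the recursion has the same cost bound, so useless levels cannot consume the budget, and their proposals are always checked at a higher level. A cycle returns two points: $\bar c$ carries the progress, and $c$ is the candidate for stationarity. Step C3 takes the candidate from the half that made *less* progress. If that candidate is far from stationary, both halves must have made progress, and the guaranteed decrease doubles with each depth.

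**Assumption A1** The function $f$ is locally Lipschitz, and each $f_J$ is a real-valued Borel function.

The first lemma makes the doubling argument precise.

**Lemma 2.1.** *Assume A1. Let $U\subset\mathbb R^n$ be a Borel set, $A>0$, $1\le\ell_*\le k$, and $\eta:=\eta_{2^{\ell_*}}\le A/10$. Suppose that, for every $x\in U$ and $\ell_*\le\ell\le k$, one of the searches used by $\mathrm{Poll}(\ell,x)$ returns a point $x^+$ with $f(x^+)\le f(x)-2A$ with probability at least $1/2$. Then, with probability at least $1-2^{-k}$,*
$$x_k\notin U\quad\text{or}\quad f(\bar x_k)\le f(x_0)-2^{k-\ell_*-1}A.$$

*Proof.* Consider a call $\mathrm{Poll}(\ell,x)$ with $x\in U$ and $\ell\ge\ell_*$. Conditionally on the past, all $2k+2$ runs of the search in question fail with probability at most $2^{-2k-2}$. If one succeeds, (2) gives
$$f(\mathrm{Poll}(\ell,x))\le f(x)-2A+\eta\le f(x)-A. \tag{5}$$
Iteration $k$ makes fewer than $2^{k+2}$ calls. So (5) holds for all such calls with probability at least $1-2^{-k}$, and we argue on this event.

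By construction, every cycle satisfies $F(\bar c)\le F(c)\le F(x)$. Hence, at depths $\ell\ge\ell_*$,
$$f(c)\le f(x)+\eta,\qquad f(\bar c)\le f(x)+\eta. \tag{6}$$
We show by induction on $\ell\ge\ell_*$ that
$$c\in U\ \Longrightarrow\ f(x)-f(\bar c)\ge\Gamma_\ell:=2^{\ell-\ell_*}(A-5\eta)+3\eta. \tag{7}$$
For $\ell=\ell_*$, (5) and (6) give
$$f(\bar c)\le f(a_4)+\eta\le f(c)-A+\eta\le f(x)-A+2\eta,$$
which is (7).

Let $\ell>\ell_*$ and $c\in U$. Suppose that $F(c_j)>F(x)$. Then $x=c\in U$, so $f(a_1)\le f(x)-A$. Applying (6) to the inner cycles gives $f(c_j)\le f(a_1)+2\eta$. Thus $F(c_j)-F(x)\le-A+3\eta<0$, a contradiction.

Therefore $c_j=c\in U$, and the induction hypothesis gives $F(a_j)-F(a_{j+1})\ge\Gamma_{\ell-1}-\eta$. By the choice of $j$, the same bound holds for the other half. Since $F(a_1)\le F(x)$ and $F(\bar c)\le F(a_3)$,
$$f(x)-f(\bar c)\ge F(a_1)-F(a_3)-\eta\ge2\Gamma_{\ell-1}-3\eta=\Gamma_\ell.$$
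This proves (7). The lemma follows from (7) with $\ell=k$, because $f(y_k)\le f(x_0)+\eta$ and $A-5\eta\ge A/2$. □

It remains to show that the searches find descent. If $\chi_\delta(x)>0$, let $v$ be the unit vector opposite to the least-norm element of $\partial_\delta f(x)$. Then
$$\langle g,v\rangle\le-\chi_\delta(x)\quad\text{for all }g\in\partial_\delta f(x). \tag{8}$$
For $\delta,D>0$ and $\kappa\ge1$, define
$$U(\delta,\kappa,D)=\{x:\ \delta\chi_\delta(x)\ge D\ \text{ and } f\text{ is }\kappa\chi_\delta(x)\text{-Lipschitz on }\mathbb B(x,\delta)\}.$$
This set is Borel, since $\chi_\delta(x)$ and the Lipschitz constant on $\mathbb B(x,\delta)$ are lower semicontinuous in $x$.

**Lemma 2.2.** *Assume A1. Let $x\in U(\delta,\kappa,D)$, $\delta/4<r\le\delta/2$, $64\kappa\le2^i<128\kappa$, and $\eta_J\le2^{-12}D/(\kappa\sqrt n)$. With probability at least $1/2$, Algorithm 2.2 returns $x^+$ with $f(x^+)\le f(x)-D/8$.*

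*Proof.* Write $\chi=\chi_\delta(x)$, $\lambda=\kappa\chi$, and $\eta=\eta_J$. Let $f^\rho(w)$ be the average of $f$ over $\mathbb B(w,\rho)$. This function is $C^1$, and its gradient is the average of $\nabla f$ over that ball. Since $r+\rho\le\delta$, for $w\in\mathbb B(x,r)$ we have
$$\nabla f^\rho(w)\in\partial_\delta f(x),\qquad |f^\rho(w)-f(w)|\le\lambda\rho.$$
By the divergence theorem, $\nabla f^\rho(w)=n\,\mathbb E[\varphi(u)u]$, where $u$ is uniform on the sphere and $\varphi(u)=[f(w+\rho u)-f(w-\rho u)]/(2\rho)$.

The function $\varphi$ is odd and $\lambda$-Lipschitz. For $n\ge2$, the Poincaré inequality on the sphere gives $\mathbb E\varphi^2\le\lambda^2/(n-1)\le2\lambda^2/n$. The last bound is trivial for $n=1$. Replacing $f$ by $f_J$ changes $\varphi$ by at most $\eta/(2\rho)$. Hence, with $\mathbb E_t$ denoting expectation conditional on the draws before step $t$,
$$\mathbb E_t\|g_t\|^2\le\sigma^2,\qquad\sigma:=\sqrt{2n}\,\lambda+\frac{n\eta}{2\rho}.$$
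Moreover, $\mathbb E|\langle u,a\rangle|\le\|a\|/\sqrt n$ for every fixed $a$. So the bias of $g_t$ as an estimator of $\nabla f^\rho(w_t)$ has norm at most $\sqrt n\,\eta/(2\rho)$.

Put $X_t=\langle g_t,d_t-rv\rangle$, with $v$ as in (8). Integrating over $s_t$ and using $\|d_t-rv\|\le2r$, we obtain
$$\mathbb E_tX_t\ge f^\rho(x+d_t)-f^\rho(x)+r\chi-r\sqrt n\,\eta/\rho. \tag{9}$$
Projections are nonexpansive, so whenever $G_t>0$,
$$X_t\le\frac{\sqrt{G_t}}{2r}\big(\|d_t-rv\|^2-\|d_{t+1}-rv\|^2\big)+\frac{r\|g_t\|^2}{2\sqrt{G_t}}.$$
Summation by parts and the inequality $\sum_t\|g_t\|^2/\sqrt{G_t}\le2\sqrt{G_K}$ yield
$$\sum_{t=1}^KX_t\le3r\sqrt{G_K}. \tag{10}$$

The martingale sum $Y=\sum_t(\mathbb E_tX_t-X_t)$ satisfies $\mathbb EY^2\le4r^2\sigma^2K$. Thus $\sum_t\mathbb E_tX_t\le3r\sqrt{G_K}+|Y|$, and the right side has mean at most $5r\sigma\sqrt K$. By Markov's inequality, with probability at least $1/2$,
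$$\frac1K\sum_t\mathbb E_tX_t\le\frac{10r\sigma}{\sqrt K}=10\sqrt2\,\lambda r2^{-i}+5\sqrt n\,\eta.$$

Average (9) over $t$. Passing from $f^\rho$ to $f$ costs at most $2\lambda\rho$, and the selection at Step 2 costs at most $\eta$. Since $r\chi>D/4$,
$$f(x^+)-f(x)\le-r\chi+17\lambda r2^{-i}+(2^i+6)\sqrt n\,\eta\le-\frac{47}{64}r\chi+\frac{134}{4096}D\le-\frac D8.\qquad\square$$

The smoothing radius of Algorithm 2.2 is fixed and small, which amplifies the errors. Algorithm 2.3 rewards wider smoothing. It is a projected gradient method for
$$\Phi(Z)=\mathbb E f_J(x+d+B\xi)-T\log\det B.$$
We analyze it when $f$ is $L$-Lipschitz on $\mathbb R^n$, $0<\varepsilon\le L$, and
$$\chi_\delta(x)>\varepsilon,\quad\frac\delta4<r\le\frac\delta2,\quad\frac\varepsilon2<\omega\le\varepsilon,\quad 2^i\ge\frac{C_0L}\varepsilon,\quad\eta:=\eta_J\le\frac{2^{-15}\delta\varepsilon}{ni^2}. \tag{11}$$
Here $C_0\ge128$ is an absolute constant, fixed in Lemma 2.4. Under (11), $f_J$ has at most linear growth. Hence $\Phi$ is smooth, and differentiating the Gaussian density shows that (4) has mean $\nabla\Phi(Z)$. Also $i\ge7$, and
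$$\eta\le\frac{\omega r}{3072\,ni^2}=\frac T\theta\le\frac{\varepsilon R}{2560}. \tag{12}$$

Let $\mathcal K'=\{Z\in\mathcal K:\|Z-Z_0\|\le2R\}$. This set is convex, and $\|Z\|\le3R$ on it. The next lemma shows that the errors cannot create a stationary point of $\Phi$ in $\mathcal K'$.

**Lemma 2.3.** *Under (11), for every $Z\in\mathcal K'$ there is $V=(v,H)$ with $H\succeq0$, $\|V\|\le2$, and $\langle\nabla\Phi(Z),V\rangle\le-\varepsilon/2$.*

*Proof.* Take $v$ as in (8). Put $q=\|B^{-1}v\|$, $a=B^{-1}v/q$, and $\zeta=\langle a,\xi\rangle\sim\mathcal N(0,1)$. The matrix
$$H=\frac2{\theta q}\int_0^\infty\exp(-sB)\,vv^T\exp(-sB)\,ds$$
is positive semidefinite and satisfies
$$BH+HB=\frac{2vv^T}{\theta q}. \tag{13}$$
In an eigenbasis of $B$, with eigenvalues $b_j$, we have $H_{jm}=2v_jv_m/(\theta q(b_j+b_m))$. Using $b_j+b_m\ge b_m$ gives $\|H\|\le2/\theta$, so $\|V\|\le2$.

Multiplying (13) by $B^{-1}$ on both sides gives $B^{-1}H+HB^{-1}=2q\,aa^T/\theta$. Therefore
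$$\operatorname{tr}(B^{-1}H)=q/\theta,\qquad\langle S(Z,\xi),V\rangle=q\big(\zeta+(\zeta^2-1)/\theta\big).$$
Write $y=x+d+B\xi$, and split
$$\Phi=\mathbb Ef(y)+\mathbb E(f_J-f)(y)-T\log\det B.$$
The function $f_J-f$ is within $\eta/2$ of a constant, while $\langle S,V\rangle$ has mean zero and $\mathbb E|\langle S,V\rangle|\le2q$. So the derivative of the second term along $V$ is at most $\eta q$. The derivative of the third is $-Tq/\theta$. By (12), their sum is nonpositive, however large $q$ is.

The first term is a smooth function of the mean and covariance of $y$. By (13), moving along $V$ changes these, to first order, exactly as the path $y+t(1+\zeta/\theta)v$ does. By dominated convergence, the derivative of the first term is thus
$$\mathbb E\big[(1+\zeta/\theta)\langle\nabla f(y),v\rangle\big]=-\varepsilon+\mathbb E\big[(1+\zeta/\theta)(\langle\nabla f(y),v\rangle+\varepsilon)\big]. \tag{14}$$
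If $|\zeta|\le\theta$ and $\|B\xi\|\le\theta\|B\|$, then $\|y-x\|\le3R+3R\theta\le\delta$. By (8), the last integrand is nonpositive on this event.

For any matrix $P\ne0$, Jensen's inequality gives
$$\mathbb E\exp\big(\|P\xi\|^2/(4\|P\|^2)\big)\le\mathbb E\exp(\zeta^2/4)=\sqrt2.$$
Taking $P=a^T$ and $P=B$, we see that the complementary event has probability at most $3\exp(-4i)$. By the Cauchy–Schwarz inequality, (14) is at most $-\varepsilon+2\sqrt6\,L\exp(-2i)\le-\varepsilon/2$. □

**Lemma 2.4.** *If $C_0$ is large enough and (11) holds, then with probability at least $1/2$ Algorithm 2.3 returns $x^+$ with $f(x^+)\le f(x)-\varepsilon R/128$.*

*Proof.* We first bound the derivatives of $\Phi$ on $\mathcal K'$. Put $\nu=(n+\|\xi\|^2)^{1/2}$. Then $|f_J(y)-f_J(x)|\le4LR\nu$, and $\mathbb E\nu^m=O(n^{m/2})$ for fixed $m$.

Fix $y$ and differentiate along a unit direction $(h,H)$. The vector $\xi=B^{-1}(y-x-d)$ has derivatives
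$$\xi'=-B^{-1}(h+H\xi),\qquad\xi''=-2B^{-1}H\xi'.$$
The log-density $\psi=-\log\det B-\|\xi\|^2/2+\text{const}$ therefore satisfies $|\psi'|\le2\nu^2/\beta$ and $|\psi''|\le4\nu^2/\beta^2$. Also,
$$\Phi''=\mathbb E\big[(f_J(y)-f_J(x))(\psi'^2+\psi'')\big]+T\operatorname{tr}\big((B^{-1}H)^2\big).$$
It follows that the random term in (4) has root mean square norm $O(Ln^22^i)$, and that $|\Phi''|=O(Ln^{7/2}4^i/R)$, with absolute constants. Since $L\le2\omega2^i/C_0$, we can fix $C_0$ so that these quantities are at most $2^{-8}\omega Q^2$ and $1/\alpha$, respectively.

Step 1 is executed only at points within distance $R$ of $Z_0$. By Chebyshev's inequality, each estimate satisfies
$$\|\widehat G-\nabla\Phi(Z)\|\le\omega/32$$
except with conditional probability $2^{-6}Q^{-4}$. All the estimates do so with probability at least $7/8$, and we argue on this event. As $\|TB^{-1}\|\le\omega Q^2/64$, we have $\|\widehat G\|\le\omega Q^2$. Each step thus has length at most $R$, and all iterates lie in $\mathcal K'$.

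Consider a step from $Z$ to $Z^+$, and let $P=(Z-Z^+)/\alpha$. The projection satisfies
$$\langle P-\widehat G,\,Z'-Z^+\rangle\le0\quad\text{for all }Z'\in\mathcal K.$$
Take $Z'=Z^++V$, with $V$ given by Lemma 2.3 at $Z$. This point is in $\mathcal K$ because $H\succeq0$. We obtain $\langle P,V\rangle\le\langle\widehat G,V\rangle\le-7\varepsilon/16$, so $\|P\|\ge7\varepsilon/32$. Taking $Z'=Z$ gives $\langle\widehat G,P\rangle\ge\|P\|^2$. Hence
$$\Phi(Z^+)-\Phi(Z)\le-\alpha\|P\|\Big(\frac{\|P\|}2-\frac\varepsilon{32}\Big)\le-\frac\varepsilon{16}\|Z^+-Z\|.$$
Each step has length at least $\alpha\varepsilon/8\ge R/(8Q^4)$. So the total length reaches $R$, and $\Phi$ decreases by at least $\varepsilon R/16$.

At the final iterate, $\operatorname{tr}(B-\beta I)\le2R\sqrt n$. The arithmetic–geometric mean inequality gives
$$\log\det(B/\beta)\le n\log(1+2^{i+1})\le ni.$$
Since $\mathbb Ef(x+\beta\xi)\le f(x)+LR2^{-i}$, the final Gaussian satisfies
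$$\mathbb Ef(y)\le f(x)+LR2^{-i}+\eta+Tni-\frac{\varepsilon R}{16}\le f(x)-\frac{\varepsilon R}{32}.$$

The average of $f$ over the samples of Step 3 has variance at most $9L^2R^2/Q^8$. With probability at least $7/8$, it exceeds its mean by at most $\varepsilon R/64$. In that case $f(x^+)\le f(x)-\varepsilon R/64+\eta$, and (12) finishes the proof. □

We can now state the main result.

**Theorem 2.1.** *Assume A1, and let $\{x_k\}$, $\{\bar x_k\}$ be generated by Algorithm 2.1. The first $k$ iterations cost $O(nk^52^k)$.*

*(a) Suppose that $\eta_M\to0$. With probability one, either $\inf_kf(\bar x_k)=-\infty$ or every limit point of $\{x_k\}$ is Clarke stationary. If $f$ is globally Lipschitz, the second alternative also includes $\chi_\delta(x_k)\to0$ for every $\delta>0$.*

*Suppose now that $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. There are absolute constants $c,C>0$ such that, for all $\delta\in(0,1]$, $\varepsilon\in(0,L]$, and integers $M\ge1$,*
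$$\mathbb P[\chi_\delta(x_k)>\varepsilon]\le2^{-k}$$
*in each of the following cases.*

*(b)* $\displaystyle\ \eta_M\le\frac{c\,\delta\varepsilon^2}{L\sqrt n}\ $ *and* $\displaystyle\ 2^k\ge C\Big[M\frac{L^2}{\varepsilon^2}\Big(1+\frac\Delta{\delta\varepsilon}\Big)+\frac1\delta\Big].$

*(c)* $\displaystyle\ \eta_M\le\frac{c\,\delta\varepsilon}{n\log^2(2L/\varepsilon)}\ $ *and* $\displaystyle\ 2^k\ge C\Big[M\Big(\frac{nL}\varepsilon\Big)^{13}\Big(1+\frac\Delta{\delta\varepsilon}\Big)+\frac1\delta+\varepsilon+\frac1\varepsilon\Big].$

*Proof.* Algorithm 2.2 makes $3n4^i$ evaluations, and Algorithm 2.3 makes at most $10Q^{12}$. By the choice of $J$, each of the $O(k^4)$ runs in $\mathrm{Poll}(\ell,x)$ costs at most $3n2^\ell$, and checking its output costs $2^\ell$. Iteration $k$ contains $2^{k-\ell}$ cycles of depth $\ell$. Summing over depths and iterations gives the cost bound.

Let $\delta\le1$ and $\eta_M\le2^{-12}D/(\kappa\sqrt n)$. Choose $i$ and a dyadic $r$ as in Lemma 2.2. Let $\ell_*$ be the least integer with $2^{\ell_*}\ge4^iM$, so that $2^{\ell_*}<2^{15}\kappa^2M$. Suppose that $2^k\ge\max\{2^{15}\kappa^2M,4/\delta\}$. Then every poll of depth $\ell\ge\ell_*$ runs Algorithm 2.2 with these $i,r$ at a level $J\ge M$. Lemma 2.1 applies with $A=D/16$. Thus, with probability at least $1-2^{-k}$,
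$$x_k\notin U(\delta,\kappa,D)\quad\text{or}\quad f(\bar x_k)\le f(x_0)-\frac{2^{k-20}D}{\kappa^2M}. \tag{15}$$

If $f$ is $L$-Lipschitz and $\varepsilon\le L$, then
$$\{x:\chi_\delta(x)>\varepsilon\}\subset U(\delta,L/\varepsilon,\delta\varepsilon). \tag{16}$$
For $C$ large, the condition on $k$ in (b) excludes the second alternative in (15). This proves (b).

For (a), a suitable $M$ exists for every rational triple $(\delta,\kappa,D)$ with $\delta\le1$. Apply the Borel–Cantelli lemma to (15). Almost surely, if $\inf_kf(\bar x_k)>-\infty$, each of these countably many sets $U(\delta,\kappa,D)$ contains $x_k$ for only finitely many $k$.

Suppose that $0\notin\partial f(x^*)$. By upper semicontinuity of $\partial f$, we have $\chi_{2\delta}(x^*)>0$ for some rational $\delta\le1$. For $x\in\mathbb B(x^*,\delta)$ we have $\chi_\delta(x)\ge\chi_{2\delta}(x^*)$, and $f$ is Lipschitz on $\mathbb B(x^*,2\delta)$. So $\mathbb B(x^*,\delta)$ lies in one of the sets above, and $x^*$ is not a limit point. The last assertion of (a) follows from (16), because the sets grow with $\kappa$ and $\chi_\delta$ is nonincreasing in $\delta$.

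For (c), let $i$ be the least integer with $2^i\ge C_0L/\varepsilon$, and choose dyadic $r,\omega$ as in (11). Since $i=O(\log(2L/\varepsilon))$, the error condition in (11) holds for all $J\ge M$ if $c$ is small. Let $\ell_*$ be the least integer with $2^{\ell_*}\ge10Q^{12}M$. For $C$ large, $k\ge\ell_*$ and these parameters are among those used by the polls.

By Lemma 2.4 and (12), Lemma 2.1 applies to $U=\{x:\chi_\delta(x)>\varepsilon\}$ with
$$A=\frac{\varepsilon R}{256}\ge\frac{2^{-14}\delta\varepsilon}{\sqrt i}.$$
Finally, $2^{\ell_*}\sqrt i=O(M(nL/\varepsilon)^{13})$. So $2^{k-\ell_*-1}A>\Delta$ for $C$ large, which proves (c). □

**Remark 1.** In the setting of [17, Theorem 2.1], $f=f_N$ is Lipschitz and $\eta_N=0$. Full accuracy is used at Step 1 for $k\ge\log_2N$. If the values $f(\bar x_k)$ are bounded below, part (a) shows that the Goldstein steepest descent directions, whose norms are $\chi_\delta(x_k)$, tend to zero almost surely. Nothing but measurability is required of $f_1,\dots,f_{N-1}$. If $f_N$ is bounded below, part (b) applies with $M=N$, and with any smaller $M$ that happens to be accurate enough.

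**Remark 2.** The algorithm also adapts to smoothness. If $\nabla f$ is $L_1$-Lipschitz and $\varepsilon\le2L_1$, then
$$\{x:\|\nabla f(x)\|>\varepsilon\}\subset U\big(\varepsilon/(2L_1),\,3,\,\varepsilon^2/(4L_1)\big),$$
since gradients in the ball differ from $\nabla f(x)$ by at most $\|\nabla f(x)\|/2$. Suppose that $f(x_0)-\inf f\le\Delta$ and $\eta_M\le c\,\varepsilon^2/(L_1\sqrt n)$. By (15), $\|\nabla f(x_k)\|\le\varepsilon$ with probability at least $1-2^{-k}$ once $2^k\ge C[M(1+L_1\Delta/\varepsilon^2)+L_1/\varepsilon]$.

## 3 Sharpness of the accuracy requirement

A method without error bounds should return a point that is stationary at a small radius if the evaluations happen to be exact, and at a larger radius if they are not. The following theorem shows that these two demands conflict when the errors exceed (3) by a logarithmic factor, even for convex functions. The method may know all the parameters in the statement.

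**Theorem 3.1.** *Let $n\ge1$, $\delta>0$, $0<\varepsilon\le L/32$, and $W\ge1$. Consider any randomized method that spends at most $W$ units on evaluations and returns a point $\hat x$. There exist a convex $L$-Lipschitz function $f$ with $f(0)-\inf f\le20\delta\varepsilon$, and $L$-Lipschitz levels with $f_J=f$ for $J>W$, such that one of the following holds:*

*(i) $\eta_1=0$, and $\hat x$ is $(\delta\varepsilon/L,\varepsilon)$-stationary with probability less than $3/4$;*

*(ii) $\eta_1\le2^{13}\log(8W)\,\eta^*(\delta,\varepsilon)$, and $\hat x$ is $(\delta,\varepsilon)$-stationary with probability at most $1/2$.*

*Proof.* Put $a=4\varepsilon\le L/8$ and $\delta'=\delta\varepsilon/L\le\delta/32$. The method makes at most $W$ evaluations, all at levels $J\le W$.

*Small dimension.* Suppose that $n-1<128\log(8W)$. Let $h_0(x)=a\|x\|$ and $h_1(x)=a\|x-z\|$, where $\|z\|=5\delta$. If $\|x\|>2\delta$, every gradient of $h_0$ on $\mathbb B(x,\delta)$ has inner product at least $a/2>\varepsilon$ with $x/\|x\|$. So the $(\delta,\varepsilon)$-stationary points of $h_0$ and $h_1$ lie in the disjoint balls $\mathbb B(0,2\delta)$ and $\mathbb B(z,2\delta)$.

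If (i) fails for $f=h_0$ with exact levels, take $f=h_1$ and $f_J=h_0$ for $J\le W$. Then (ii) holds, because
$$\eta_1\le40\delta\varepsilon\le2^{13}\log(8W)\,\delta\varepsilon/n.$$

In the rest of the proof $n-1\ge128\log(8W)$, so that
$$\tau:=\sqrt{\frac{2\log(8W)}{n-1}}\le\frac18,\qquad\mu:=\max\Big\{\frac aL,\tau\Big\}\le\frac18.$$
Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. For a unit vector $w\in\mathbb R^{n-1}$, define
$$\begin{aligned}
h_0(s,y)&=\max\{as,\ \tfrac L2\|y\|-as,\ 2as-7a\delta\},\\
h_w(s,y)&=\max\{as-2L\mu\langle w,y\rangle,\ \varphi_w(y)-as,\ 2as-7a\delta\},
\end{aligned}$$
where
$$\varphi_w(y)=\max\{\langle g,y\rangle:\ \|g\|\le L/2,\ \langle g,w\rangle\le L\mu/2\}\ge0.$$
Both functions are convex and $L$-Lipschitz, vanish at the origin, and are at least $-7a\delta/3$.

*The $(\delta',\varepsilon)$-stationary points of $h_0$ lie in $\mathbb B(0,\delta)$.* Consider the subgradients of $h_0$ on $\mathbb B(x,\delta')$.

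- If $\|y\|>2\delta'$, each has inner product at least $a$ with $(1,(8a/L)\,y/\|y\|)$, a vector of norm at most $\sqrt2$.
- If $\|y\|\le2\delta'$ and $s>\delta/4$, the points $(s',y')$ of the ball satisfy $2as'>7\delta\varepsilon/4>\frac L2\|y'\|$. The second piece is inactive, so each subgradient has first coordinate at least $a$.
- If $s<-\delta/4$, only the second piece is active, and each subgradient has first coordinate $-a$.

In all three cases $\chi_{\delta'}(x)>\varepsilon$. The remaining points have $|s|\le\delta/4$ and $\|y\|\le\delta/16$.

*The function $h_w$ has no $(\delta,\varepsilon)$-stationary point in $\mathbb B(0,\delta)$.* On $\mathbb B(0,2\delta)$ the third piece is strictly below the second. Every subgradient of the first two pieces has inner product at most $-a/2$ with $(1,aw/(L\mu))$, a vector of norm at most $\sqrt2$. Hence $\chi_\delta\ge a/(2\sqrt2)>\varepsilon$ on $\mathbb B(0,\delta)$.

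*The two functions are close on $C_w=\{(s,y):|\langle w,y\rangle|\le\tau\|y\|\}$.* On this set $\varphi_w(y)=\frac L2\|y\|$, so only the first pieces differ, by at most $2L\mu\tau\|y\|$. If $h_0\ne h_w$ at a point of $C_w$, one of the first pieces exceeds both common pieces. Therefore
$$as+2L\mu\tau\|y\|>\max\{\tfrac L2\|y\|-as,\ 2as-7a\delta\}.$$
Eliminating $s$ gives $\frac L2\|y\|<14a\delta+6L\mu\tau\|y\|$. Since $6\mu\tau\le1/4$, we obtain $\|y\|<56a\delta/L$. Consequently,
$$|h_0-h_w|\le\gamma:=448\,\mu\tau\delta\varepsilon\quad\text{on }C_w.$$

Let $F_w$ be the pointwise median of $h_w-\gamma$, $h_0$, and $h_w+\gamma$. It is $L$-Lipschitz, equals $h_0$ on $C_w$, and is within $\gamma$ of $h_w$ everywhere. The instance $f=h_w$, with $f_J=F_w$ for $J\le W$, satisfies
$$\eta_1\le2\gamma\le2^{13}\log(8W)\,\eta^*(\delta,\varepsilon),$$
where we used $\tau^2\le4\log(8W)/n$.

*The method cannot distinguish the instances.* Run it on $f=h_0$ with exact levels. If (i) fails, then $\hat x\in\mathbb B(0,\delta)$ with probability at least $3/4$. Draw $w$ uniformly on the sphere, independently of this run. By the spherical cap bound [1, Lemma 2.2], a fixed point lies outside $C_w$ with probability at most
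$$2\exp(-(n-1)\tau^2/2)=\frac1{4W}.$$
So, with probability at least $1/2$, all evaluation points lie in $C_w$ and $\hat x\in\mathbb B(0,\delta)$. By averaging, this holds for some fixed $w$. On that event the run with levels $F_w$ is identical, and its output is not $(\delta,\varepsilon)$-stationary for $h_w$. This proves (ii). □

Suppose that a method, told neither the errors nor $\delta$, guarantees $(\delta,\varepsilon)$-stationarity with probability $3/4$ whenever $\eta_M\le\Lambda\,\eta^*(\delta,\varepsilon)$ and its budget exceeds a fixed polynomial in $n,M,L,\Delta,1/\delta,1/\varepsilon$. Take $L=M=\Delta=1$ and $\varepsilon\le1/32$. Choose a budget $W$, polynomial in $n/\varepsilon$, that suffices for both radii $1$ and $\varepsilon$. Theorem 3.1 with $\delta=1$ then forces $\Lambda=O(\log(n/\varepsilon))$. Thus parts (b) and (c) of Theorem 2.1 together attain the best possible accuracy threshold, up to logarithmic factors.

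The conflict disappears if $\delta$ can be matched to a known error bound. The next proposition is the method of [9, 15] with the bias taken into account.

**Proposition 3.1.** *Assume A1. Let $f$ be $L$-Lipschitz, $f(x_0)-\inf f\le\Delta$, $0<\varepsilon\le L$, and $\eta_J\le\delta\varepsilon/(32\sqrt n)$. Given $J,L,\Delta,\delta,\varepsilon$, one can find a $(\delta,\varepsilon)$-stationary point with probability at least $3/4$ using $O(nL^2(\Delta+L\delta)/(\delta\varepsilon^3))$ evaluations of $f_J$.*

*Proof.* Put $K=\lceil n(96L/\varepsilon)^2\rceil$, $\rho=\delta/2$, and $r=\delta/(2K)$. A round starting at $z$ executes Step 1 of Algorithm 2.2 with these parameters and with
$$w_t=z+d_1+\dots+d_{t-1}+s_td_t.$$
It ends at $z'=z+d_1+\dots+d_K$. All the $w_t$ lie in $\mathbb B(z,\delta/2)$. Hence (9) holds with $\chi=\chi_\delta(z)$ and with the moving base point in place of $x$, taking $v=0$ if $\chi=0$. Inequality (10) is unchanged, and we may take $\sigma=2\sqrt nL$. Summing over $t$,
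$$\mathbb E[f^\rho(z')-f^\rho(z)\mid z]\le\frac\delta2\Big(-\chi_\delta(z)+\frac{3\sigma}{\sqrt K}+\frac{2\sqrt n\,\eta_J}\delta\Big)\le\frac\delta2\Big(\frac\varepsilon8-\chi_\delta(z)\Big).$$

Perform $\lceil16(\Delta+L\delta)/(\delta\varepsilon)\rceil$ consecutive rounds from $x_0$. The total decrease of $f^\rho$ is at most $\Delta+L\delta$. So the starting point $z$ of a uniformly chosen round satisfies $\mathbb E\chi_\delta(z)\le\varepsilon/4$, and Markov's inequality applies. □

For fixed $\varepsilon$ and error $\eta$, a known bound therefore permits a radius of order $\sqrt n\,\eta/\varepsilon$. Without the bound, the radius that can be guaranteed at polynomial cost is larger by a factor $\min\{L/\varepsilon,\sqrt n\}$, up to logarithmic factors.

## 4 Conclusions

Applying restoration recursively removes the need for any assumed relation between accuracy levels and errors. For locally Lipschitz functions that are bounded below, uniform convergence of the levels is enough for almost sure Clarke stationarity. For globally Lipschitz functions, the method also attains the accuracy threshold (3), which is optimal up to logarithmic factors among polynomial-cost methods that know neither the errors nor the radius.

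The optimality claim concerns the accuracy threshold, not the total cost. The constants and the exponent in Theorem 2.1(c) have not been optimized, and the algorithm has not been tested numerically. Lowering that exponent, treating constraints, and allowing errors that are only locally uniform are natural subjects for further work.
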